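# Nearly Bayes-Optimal Bandit Learning in Every Open Multi-agent System

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an open multi-agent bandit, the best arm for the population changes as heterogeneous agents come and go. The value of an observation therefore depends on arrivals and departures that have not yet happened. We show that one online policy is nevertheless nearly optimal on every system separately. Suppose that pre-training errors and reward noise are independent Gaussians with known scales, and that the active agents play a common arm. For every schedule, all entry estimates and all pre-training degrees, the Bayesian regret of our policy is at most $O(K^3\log^8(KN_T/\delta))\,(R_T^\star+\delta)$. Here $K$ is the number of arms, $N_T$ is the number of agent-rounds, and $R_T^\star$ is the optimal regret of a planner who is given the whole system in advance. We prove that a power of the logarithm is unavoidable, and that the factor becomes polynomial if agents may re-enter or if the planner may split agents among arms. We also determine the optimal regret under i.i.d. arrivals, up to logarithmic factors. It is $\min\{T^{3/4},\Delta^{-3/2}\}$ for a growing population with mean gap $\Delta$, and $TL^{-1/4}$ for an unstable population with lifetime $L$.

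## 1 Introduction

The multi-armed bandit (Thompson, 1933; Auer et al., 2002) is the basic model of learning while acting. In its heterogeneous multi-agent form, each agent observes its own rewards, and the group seeks the arm with the largest total mean (Shi and Shen, 2021; Xu and Klabjan, 2023). Participants who join and leave have been studied in collision models (Rosenski et al., 2016), and changing rewards on a network by Peng (2026). Xu (2026) formulated the problem with both heterogeneous rewards and arbitrary population dynamics, and asked what determines its difficulty.

That work bounds regret through the agents' pre-training errors and lifetimes. Its matching lower bounds use populations built for the purpose, in which agents stay for one round or occupy disjoint episodes. It also shows that regret is far smaller when one arm is stable. An actual system can lie anywhere between these cases. It may have long stable periods, near ties, large cohorts that leave abruptly, and entry estimates of very different quality. A worst-case bound does not say what is attainable on that system, or which policy attains it.

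A stronger standard is to compare a policy with the *optimal policy for the same system*. For closed bandits, Lai (1987) found the asymptotic Bayes risk under a fixed regular prior. Guha and Munagala (2014) initiated finite-horizon multiplicative comparisons for the number of mistakes, and Sellke and Valiant (2026) proved that Thompson sampling makes at most twice as many mistakes as any other policy. These comparisons count suboptimal pulls without weighting them by their gaps, and they concern arms that do not change while unplayed.

In an open system, every arm changes whenever the population does. Results for such restless problems include approximations of the optimal reward (Guha et al., 2010), bounds for Brownian rewards (Slivkins and Upfal, 2008), and information-theoretic upper bounds (Min and Russo, 2023). None of these gives a multiplicative approximation of the optimal regret of a given open system. There is also reason to doubt that one exists, because a planner who knows which agents will stay can explore when it is cheap and use the result much later. This leads to our question:

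> *Can a policy that knows nothing about the future population nearly match, on every open system, the best policy designed for that system?*

**Main Contributions.** We answer yes for Gaussian pre-training errors and coordinated actions. Theorem 1 gives a policy whose regret is within a factor $K^3\operatorname{polylog}$ of the optimum, up to an arbitrarily small additive term. It requires no stability, no gap, no arrival model and no decay of the pre-training errors. The number of agents and the horizon enter only through a logarithm.

The proof rests on one property of open systems: the survivors of any past population form a decreasing sequence of sets. As a result, the whole future value of a missed observation can be charged to the uncertainty in the round when it was missed.

Theorem 2 marks the limits of this guarantee. Every online policy loses a factor of order at least $\sqrt{\log N_T/\log\log N_T}$, so for fixed $K$ the price of an unknown future is a power of the logarithm. The price is polynomial if agents can re-enter, or if the benchmark can explore in parallel.

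Theorem 3 evaluates the optimum for i.i.d. arrivals, across the transition from instability to stability. The optimal dependence on the gap is $\Delta^{-3/2}$, and the critical rate is $T^{3/4}$. Here the lower bounds hold for parallel policies as well.

## 2 Problem Formulation

There are $K\ge2$ arms and $T$ rounds. Each agent $m$ is active during an interval of rounds. We write $\mathcal M_t$ for the active set, $M_t=|\mathcal M_t|\ge1$, and $N_T=\sum_{t\le T}M_t$. As in Xu (2026), communication is complete. An agent $m$ that pulls arm $i$ observes $\mu_m^i$ plus independent $\mathcal N(0,1)$ noise. The aggregate reward of arm $i$ is
$$V_t(i)=\sum_{m\in\mathcal M_t}\mu_m^i .$$

**Pre-training degree/error.** Agent $m$ enters with estimates $\hat\mu^{\rm entry}_{m,i}\in\mathbb R$ and pre-training errors $P_{m,i}\in[0,1]$. We assume that these are calibrated:
$$\mu_m^i\sim\mathcal N\big(\hat\mu^{\rm entry}_{m,i},P_{m,i}^2\big),\qquad\text{independently over }m\text{ and }i .$$
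An entry estimate is thus worth $P_{m,i}^{-2}$ observations, and $P_{m,i}=0$ means that the mean is known. A *system* consists of the horizon, the activity intervals, the entry estimates and the pre-training errors. All of these are arbitrary and fixed before play.

*Remark.* Xu (2026) treats the pre-training error as a deterministic bound and takes rewards in $[0,1]$. Treating it as a standard deviation gives each system its own Bayes-optimal regret. Random schedules and random entry estimates are covered by conditioning, provided that they are independent of the standardized errors and of the noise.

**Objective.** If agent $m$ pulls $a_m(t)$ under policy $\pi$, the expected global dynamic regret is
$$R_T(\pi)=\mathbb E\sum_{t=1}^T\frac1{M_t}\sum_{m\in\mathcal M_t}\Big[\max_iV_t(i)-V_t(a_m(t))\Big].$$
A policy is *coordinated* if all active agents pull the same arm $a_t$, and *parallel* otherwise.

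An *online* policy knows $K$ and an upper bound on $N_T$. It learns of arrivals, entry data and departures only as they occur. A *clairvoyant* policy knows the entire system from the start, although it too must learn the means from rewards. Let $R_T^\star$ be the infimum of $R_T$ over clairvoyant coordinated policies, and let $R_T^{\rm par}\le R_T^\star$ be the infimum over all clairvoyant policies.

We write $\varphi$, $\Phi$ and $\bar\Phi$ for the standard normal density, distribution function and upper tail. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Methodology

Let $n_{m,i}(t)$ be the number of pulls of arm $i$ by agent $m$ before round $t$. The posterior of $\mu_m^i$ is Gaussian, with some mean $\hat\mu_{m,i}(t)$ and with variance
$$v_{m,i}(t)=\frac{P_{m,i}^2}{1+n_{m,i}(t)P_{m,i}^2}\le1 .$$
Given the history, the values $V_t(i)$ are therefore independent Gaussians with means and variances
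$$\widehat V_t(i)=\sum_{m\in\mathcal M_t}\hat\mu_{m,i}(t),\qquad \sigma_t(i)^2=\sum_{m\in\mathcal M_t}v_{m,i}(t).$$

Fix $\delta\in(0,1)$ and any $\Lambda\ge\max\{2,\log(KN_T/\delta)\}$. Define $\beta$, $b$ and $\kappa>0$ by
$$\beta=\sqrt{2\Lambda},\qquad b=c_0\beta^2,\qquad \varphi(\kappa)=\frac1{2Kb},$$
where $c_0\ge1$ is an absolute constant fixed in the proof.

An ordinary UCB rule with multiplier $\beta$ explores too much for our purpose. It pulls an arm that trails a known arm by $\beta/2$ standard deviations, although ignoring that arm has polynomially small expected cost. We instead choose a *leader* with the smaller multiplier $\kappa$:
$$h_t\in\arg\max_i\{\widehat V_t(i)+\kappa\sigma_t(i)\},\qquad y_t=\widehat V_t(h_t)+\kappa\sigma_t(h_t).$$
For $\sigma_t(j)>0$, put $z_t(j)=(y_t-\widehat V_t(j))/\sigma_t(j)\ge\kappa$. The *challengers* are
$$\mathcal C_t=\{j:\ \sigma_t(j)>b\,\sigma_t(h_t),\ \ z_t(j)\le\beta\}.$$
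The common arm is challenger $j$ with probability
$$p_t(j)=b\,\varphi(z_t(j)),$$
and is the leader with the remaining probability $p_t(h_t)$. All other arms have $p_t(i)=0$. Since $b\varphi(\kappa)=1/(2K)$, we have $p_t(h_t)\ge1/2$. We call this policy *Gated Global Sampling* (GGS).

The factor $b$ in $p_t(j)$ makes a challenger's exploration rate large relative to its chance of being optimal. The gate $\sigma_t(j)>b\sigma_t(h_t)$ accounts for a second cost of exploring, which is that the agents lose an observation of the leader. That observation may matter after the population changes, so we give it up only for a much more uncertain arm.

The leader and challenger structure follows top-two methods (Russo, 2016; Xu, 2026). Sampling with Gaussian-shaped weights comes from minimum empirical divergence and Maillard sampling (Honda and Takemura, 2011; Bian and Jun, 2022).

## 4 Theoretical Analyses

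### 4.1 Gated Global Sampling

**Theorem 1.** *For every system,*
$$R_T(\mathrm{GGS})\le CK^3\Lambda^8\,\big(R_T^\star+\delta\big).$$

Any feature of a system that some coordinated policy can exploit is therefore exploited by GGS, up to this factor. Examples are a stable arm, accurate entry estimates, long lifetimes and averaging over a large population. GGS does not need to be told which of them is present.

For the proof, we run GGS and an arbitrary competitor on the same reward sequences and compare how far each has read. This is in the spirit of Guha and Munagala (2014) and Sellke and Valiant (2026). A two-point testing argument shows that the competitor can avoid the risk faced by GGS only by using observations that GGS missed.

The difficulty specific to open systems is that those observations may have been free. The competitor may have collected them while the arm was optimal for an earlier population, and one advantage of this kind can produce the next. We show that this feedback is a contraction. The main step, Lemma 4, charges all future uses of a pull of arm $i$ missed in round $s$ to $4\sigma_s(i)$, whatever the later arrivals and departures.

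### 4.2 Foresight, Parallel Exploration and Re-entry

**Theorem 2.** *Let $K=2$ and let $n$ be sufficiently large. Let $\pi$ be any online policy, coordinated or parallel, possibly depending on $n$. Each of the following holds on some system with $N_T\le n^2$.*

*(a)* $R_T(\pi)\ge c\sqrt{\log n/\log\log n}\;(R_T^\star+n^{-2})$.

*(b)* $R_T(\pi)\ge c\sqrt{n/\log n}\;(R_T^{\rm par}+n^{-2})$.

*(c) If agents may leave and return with the same means,* $R_T(\pi)\ge c\,n^{1/4}(\log n)^{-1/2}\,(R_T^\star+n^{-2})$.

With $\delta=n^{-2}$, Theorem 1 allows $\Lambda=O(\log n)$ on these systems. Part (a) shows that its factor cannot be made constant. Parts (b) and (c) show that the coordinated benchmark and the activity intervals are both necessary. A returning agent is equivalent to a new agent perfectly correlated with an old one. Hence (c) also rules out extending Theorem 1 to arbitrary kernel priors over agents.

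### 4.3 Sharp Rates from Instability to Stability

Let $K=2$ and $T\ge3$. One agent arrives in each round and stays for $L\le T$ rounds, so that $M_t=\min\{t,L\}$. Every agent has entry estimates $(\Delta,0)$, where $0\le\Delta\le1$, and pre-training errors equal to $1$.

**Theorem 3.** *In the two cases below, let*
$$\mathsf r=\begin{cases}\min\{T^{3/4},\Delta^{-3/2}\}&\text{if }L=T\text{ (no departures)},\\[2pt] T L^{-1/4}&\text{if }\Delta\le L^{-1/2}\text{ (no stable arm)}.\end{cases}$$
*Then*
$$c\,\mathsf r/\sqrt{\log T}\le R_T^{\rm par}\le R_T^\star\le C\,\mathsf r\,\log^CT .$$
*In particular, GGS with $\delta=1/T$ and $\Lambda=O(\log T)$ has regret $\widetilde\Theta(\mathsf r)$ without knowing $L$.*

The exponent comes from the first reversal after a long lead. At that point about $\tau=\min\{L,\Delta^{-2}\}$ agents have seldom tried the trailing arm. The aggregate gap moves like a random walk, so it spends about $x^2$ rounds within distance $x$ of zero. Exploring throughout those rounds reduces the uncertainty to $\sqrt\tau/x$. This matches the gap when $x=\tau^{1/4}$, at a total cost of $x^3=\tau^{3/4}$.

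On the same schedule with constant errors, the general bound of Xu (2026, Theorem 1) is $\widetilde O(T\sqrt L)$. The stable-regime bound in Appendix A.3 there has order $\Delta^{-4}\log^2T$, and it needs entry errors that decay or are small relative to the gap. Those bounds concern bounded rewards and worst-case errors, so this is a comparison of rates across two models.

### 4.4 Computational Complexity

GGS stores a mean and a variance for each active agent and arm. Round $t$ takes $O(KM_t)$ time and memory, and the data of departed agents can be discarded.

## 5 Conclusions

With calibrated Gaussian pre-training and a fixed number of arms, knowing the future of an open system improves the optimal coordinated regret by at most a polylogarithmic factor, apart from a negligible additive term. A simple sampling rule achieves this on every system. We have not determined the exact power of the logarithm, which lies between $1/2$ and $8$, or whether polynomial dependence on $K$ is necessary. Our results do not cover miscalibrated entry estimates or departures that react to rewards.

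## AI Use Statement

This paper, including its proofs, was produced by an AI system and has not been independently refereed.

## A Appendix

### A.1 Pseudo code

**Algorithm 1: Gated Global Sampling.** The inputs are $K$ and $\Lambda$. For $t=1,2,\dots$:

1. Observe $\mathcal M_t$. For each new agent, set $\hat\mu_{m,i}\leftarrow\hat\mu^{\rm entry}_{m,i}$ and $v_{m,i}\leftarrow P_{m,i}^2$.
2. Compute $\widehat V_t$, $\sigma_t$, the leader $h_t$ and the challengers $\mathcal C_t$.
3. Draw $a_t\sim p_t$. Each active agent $m$ pulls $a_t$ and observes a reward $r_m$.
4. For $i=a_t$ and each active $m$, set $v_{m,i}\leftarrow v_{m,i}/(1+v_{m,i})$, and then $\hat\mu_{m,i}\leftarrow\hat\mu_{m,i}+v_{m,i}(r_m-\hat\mu_{m,i})$.

### A.2 Proof of Results

#### A.2.1 Proof of Theorem 1

Fix a system and a clairvoyant coordinated policy $\pi$. Draw the means, and for each pair $(m,i)$ draw a sequence of independent $\mathcal N(\mu_m^i,1)$ rewards. Run GGS and $\pi$ with independent internal randomness, so that in either run the $k$th pull of $i$ by $m$ returns the $k$th entry of this sequence. Denote their arms by $a_t$ and $a_t'$, respectively.

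Let $\mathcal F_t$ be the history of GGS before it draws $a_t$, and write $\mathbb E_t,\mathbb P_t$ for conditioning on it. All posterior quantities refer to GGS. Given $\mathcal F_t$ and the means, the entries that GGS has not read are independent and have their original laws. Given $\mathcal F_t$, the draw of $a_t$ is independent of the means and of the run of $\pi$.

The conditional regret of the competitor is
$$\ell_t=\mathbb E_t\big[\max_iV_t(i)-V_t(a_t')\big],\qquad\text{so that}\quad R_T(\pi)=\sum_t\mathbb E\,\ell_t .$$
We measure the observations missed by GGS through
$$e_{m,i}(t)=\#\{s<t:\ m\in\mathcal M_s,\ a_s'=i\ne a_s\},\qquad Q_t(i)=\sum_{m\in\mathcal M_t}e_{m,i}(t)\,v_{m,i}(t)^2,$$
$$q_t(i)=\frac{\mathbb E_tQ_t(i)}{\sigma_t(i)},\qquad W=\mathbb E\sum_t\sigma_t(a_t')\,\mathbf 1\{a_t'\ne a_t\}.$$
With $Y_t(i)=\max_{j\ne i}V_t(j)$, we measure the risk faced by GGS through
$$\rho_t=\sigma_t(h_t)\,\mathbb E_t\,\varphi\Big(\frac{Y_t(h_t)-\widehat V_t(h_t)}{\sigma_t(h_t)}\Big),\qquad \Xi_t=Kb^2\rho_t+\sum_{j\in\mathcal C_t}\sigma_t(j)\varphi(z_t(j)).$$
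We set $Q_t(i)/\sigma_t(i)$, $q_t(i)$ and $\rho_t$ to zero when the relevant standard deviation is zero.

Finally, let $\eta_t=\sqrt{M_t}\,\varphi(\beta)$. The parameter choices give $\beta\ge2$, $b\ge\beta^2$, $1\le\kappa\le b$ and $K\sum_t\eta_t\le\delta$. We also have $\sigma_t(i)\le\sqrt{M_t}$ and
$$\mathbb P_t\big(\max_iV_t(i)>y_t\big)\le K\bar\Phi(\kappa)\le K\varphi(\kappa)\le1/8.\tag{1}$$

**Lemma 4 (Value of missed observations).** $\ \mathbb E\sum_t\sum_ip_t(i)q_t(i)\le4W$.

*Proof.* Fix an arm $i$ and a round $s$. For $s\le t\le T$, let
$$\omega(t)=\sum_{m\in\mathcal M_s\cap\mathcal M_t}v_{m,i}(t),$$
and put $\omega(T+1)=0$. Since agents are active on intervals, the sets $\mathcal M_s\cap\mathcal M_t$ decrease with $t$. Thus $\omega$ is nonincreasing. Also, $\omega(t)\le\sigma_t(i)^2$, with equality at $t=s$.

A pull lowers a variance $v\le1$ by $v^2/(1+v)\ge v^2/2$. Hence, whenever $a_t=i$ and $\omega(t)>0$,
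$$\frac1{\sigma_t(i)}\sum_{m\in\mathcal M_s\cap\mathcal M_t}v_{m,i}(t)^2\le\frac{2(\omega(t)-\omega(t+1))}{\sqrt{\omega(t)}}\le4\Big(\sqrt{\omega(t)}-\sqrt{\omega(t+1)}\Big).$$
Rounds with $\omega(t)=0$ contribute nothing. The sum of the left side over all $t>s$ with $a_t=i$ is therefore at most $4\sigma_s(i)$.

By definition,
$$Q_t(i)=\sum_{s<t:\ a_s'=i\ne a_s}\ \sum_{m\in\mathcal M_s\cap\mathcal M_t}v_{m,i}(t)^2 .$$
Exchanging the sums gives, on every sample path,
$$\sum_t\frac{Q_t(a_t)}{\sigma_t(a_t)}\le4\sum_s\sigma_s(a_s')\mathbf 1\{a_s'\ne a_s\}.$$
Take expectations, using that $a_t$ and $Q_t(\cdot)$ are independent given $\mathcal F_t$. ∎

In the proofs of the next two lemmas the round is fixed. We write $h,y,V_i,\widehat V_i,\sigma_i,Y_i,z_i$ without the index $t$.

**Lemma 5 (Comparison with the competitor).** *For every $t$,*
$$\Xi_t\le Cc_0^2K^3b^6\,\ell_t+\frac{32}{c_0}\sum_ip_t(i)q_t(i)+Kb^2\eta_t .$$

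*Proof.* **Reduction to one dimension.** Fix $i$ with $\sigma_i>0$. Given $\mathcal F_t$, the Gaussian residuals
$$\mu_m^i-v_{m,i}(t)V_i/\sigma_i^2,\qquad m\in\mathcal M_t,$$
are uncorrelated with $V_i$, and hence independent of it. Let $\mathcal G$ be generated by $\mathcal F_t$, these residuals, and all means $\mu_m^j$ with $j\ne i$ or $m\notin\mathcal M_t$. Given $\mathcal G$, the only unknown parameter is
$$U=(V_i-Y_i)/\sigma_i\sim\mathcal N(d,1),\qquad d=(\widehat V_i-Y_i)/\sigma_i .$$

Let $\mathbb P^u$ be the law of the run of $\pi$, up to its choice of $a_t'$, given $\mathcal G$ and $U=u$. Put
$$\psi(u)=\mathbb P^u(a_t'=i),\qquad \chi(u)=\mathbb E^u[Q_t(i)]/\sigma_i^2,$$
$$\lambda=\mathbb E\big[\psi(U)U_-+(1-\psi(U))U_+\mid\mathcal G\big],\qquad \bar\chi=\mathbb E[\chi(U)\mid\mathcal G].$$
Playing $i$ costs $\sigma_iU_-$, and playing another arm costs at least $\sigma_iU_+$. Therefore
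$$\sigma_i\mathbb E_t\lambda\le\ell_t,\qquad \sigma_i\mathbb E_t\bar\chi=q_t(i).\tag{2}$$

Changing $U$ from $u_0$ to $u$ moves $\mu_m^i$ by $v_{m,i}(t)(u-u_0)/\sigma_i$ for each $m\in\mathcal M_t$, and moves no other mean. The entries already read by GGS are fixed by $\mathcal G$. Before round $t$, the policy $\pi$ reads at most $e_{m,i}(t)$ further entries of sequence $(m,i)$. The chain rule for relative entropy thus gives $\mathrm{KL}(\mathbb P^{u_0}\|\mathbb P^u)\le\frac12(u-u_0)^2\chi(u_0)$. By Pinsker's inequality,
$$|\psi(u)-\psi(u_0)|\le\tfrac12|u-u_0|\sqrt{\chi(u_0)}.\tag{3}$$

Suppose that $|d|\le\beta$ and $0<w\le1/(1+\beta)$. On $[-w,w]$, the conditional density of $U$ lies between $\varphi(d)/e$ and $e\varphi(d)$. Hence
$$\lambda\ge\frac{\varphi(d)}e\int_0^wu\,[1-\psi(u)+\psi(-u)]\,du .$$
By (3), for any $u_0\in\mathbb R$ the bracket is at least
$$1-(|u_0|+w)\sqrt{\chi(u_0)}\ \ge\ \tfrac12\big[1-(|u_0|+w)^2\chi(u_0)\big].$$
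It follows that
$$1\le\frac{4e\lambda}{w^2\varphi(d)}+(|u_0|+w)^2\chi(u_0)\qquad\text{for all }u_0 .\tag{4}$$

**The leader.** Take $i=h$, assuming $\sigma_h>0$, and let $w=1/(c_0Kb^2)$. Average (4) over $u_0$ uniform on $[-w,w]$. By the density bound, the average of $\chi$ is at most $e\bar\chi/(2w\varphi(d))$. Thus
$$\varphi(d)\le4e\lambda/w^2+2ew\bar\chi+\varphi(\beta),$$
where the last term covers the case $|d|>\beta$. Multiply by $Kb^2\sigma_h$, apply $\mathbb E_t$, and use (2) and $p_t(h)\ge1/2$. This gives
$$Kb^2\rho_t\le4ec_0^2K^3b^6\ell_t+\frac{4e}{c_0}p_t(h)q_t(h)+Kb^2\eta_t .\tag{5}$$
The inequality is trivial if $\sigma_h=0$.

**A challenger.** Take $i=j\in\mathcal C_t$ and $w=1/(1+\beta)$. The event $E=\{\widehat V_h\le Y_j\le y\}$ belongs to $\mathcal G$. Since $Y_j\ge V_h$, (1) gives $\mathbb P_t(E)\ge1/4$. The choice of leader and $\sigma_j>\sigma_h$ imply $\widehat V_j\le\widehat V_h$. So on $E$ we have $|d|\le z_j\le\beta$.

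On $E$, average (4) over the law of $U$ given $\mathcal G$ and $|U-d|\le1$. The latter event has probability at least $1/2$, and on it $|u_0|+w\le2\beta$. Hence
$$1\le16e\beta^2\lambda/\varphi(z_j)+8\beta^2\bar\chi\qquad\text{on }E .$$
Multiply by $4\sigma_j\varphi(z_j)\mathbf 1_E$, apply $\mathbb E_t$, and use (2) and $p_t(j)=c_0\beta^2\varphi(z_j)$. This gives
$$\sigma_j\varphi(z_j)\le64e\beta^2\ell_t+\frac{32}{c_0}p_t(j)q_t(j).\tag{6}$$
Adding (5) to the sum of (6) over $\mathcal C_t$ proves the lemma. ∎

**Lemma 6 (Costs of GGS).** *There is an absolute constant $C_0\ge1$, independent of $c_0$, such that*
$$\mathbb E_t\big[\max_iV_t(i)-V_t(a_t)\big]\le C_0b\beta\,(\Xi_t+K\eta_t),\tag{7}$$
$$\mathbb E_t\big[\sigma_t(a_t')\mathbf 1\{a_t'\ne a_t\}\big]\le\beta\ell_t+C_0(\Xi_t+K\eta_t).\tag{8}$$

*Proof.* No constant in this proof depends on $c_0$. For $j\ne h$, define
$$\Gamma_j=(V_j-V_h)_++\sigma_j\mathbf 1\{V_h-V_j<\sigma_j/\beta\}.$$
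We first prove that
$$\mathbb E_t\max_{j\ne h}\Gamma_j\le C(\Xi_t+K\eta_t).\tag{9}$$

Let $s_j^2=\sigma_j^2+\sigma_h^2$ and, when $s_j>0$, let $\zeta_j=(\widehat V_h-\widehat V_j)/s_j$. If $\zeta_j\ge0$, then
$$\mathbb E_t\Gamma_j\le s_j\big[\varphi(\zeta_j)+\bar\Phi(\zeta_j-1/\beta)\big]\le8s_j\,\varphi(\min\{\zeta_j,\beta\}).\tag{10}$$
The second inequality uses monotonicity and the bound $\bar\Phi(\zeta-1/\beta)\le e^{1-\zeta^2/2}$ for $0\le\zeta\le\beta$.

**Arms with $\sigma_j>b\sigma_h$.** Here $\widehat V_h-\widehat V_j=z_j\sigma_j-\kappa\sigma_h\ge z_j\sigma_j(1-1/b)$ and $s_j\le\sigma_j(1+1/b)$. Thus $\zeta_j\ge z_j(1-2/b)$. Since $b\ge\beta^2$,
$$\min\{\zeta_j,\beta\}^2\ge\min\{z_j,\beta\}^2-4 .$$
By (10), $\mathbb E_t\Gamma_j\le C\sigma_j\varphi(z_j)$ if $j\in\mathcal C_t$, and $\mathbb E_t\Gamma_j\le C\eta_t$ otherwise.

**The remaining arms.** Let $\mathcal U=\{j\ne h:\sigma_j\le b\sigma_h\}$. If $\sigma_h=0$, then $\Gamma_j=0$ for every $j\in\mathcal U$. Assume that $\sigma_h>0$, and consider two cases.

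Suppose first that $\mathbb P_t(Y_h>\widehat V_h)\ge1/2$. By (1), $Y_h\in[\widehat V_h,y]$ with probability at least $1/4$. Hence $\rho_t\ge\sigma_h\varphi(\kappa)/4=\sigma_h/(8Kb)$, and
$$\begin{aligned}\mathbb E_t\max_{j\in\mathcal U}\Gamma_j&\le\mathbb E_t(y-V_h)_++\sum_{j\in\mathcal U}\mathbb E_t(V_j-y)_++b\sigma_h\\&\le\big(\kappa+1+Kb\varphi(\kappa)+b\big)\sigma_h\le3b\sigma_h\le24Kb^2\rho_t .\end{aligned}$$

Suppose instead that $\mathbb P_t(Y_h\le\widehat V_h)>1/2$. Then $\widehat V_j\le\widehat V_h$ for every $j$. On the event $Y_h\le\widehat V_h$ we have $V_j\le Y_h\le\widehat V_h$. By independence of the arms, for $j\in\mathcal U$,
$$\rho_t\ge\frac{\sigma_h}2\,\mathbb E_t\Big[\varphi\Big(\frac{V_j-\widehat V_h}{\sigma_h}\Big)\mathbf 1\{V_j\le\widehat V_h\}\Big].$$
Without the indicator, this expectation is the Gaussian convolution $\sigma_h\varphi(\zeta_j)/s_j$. The indicator retains at least half of it, by reflection about $\widehat V_h\ge\widehat V_j$. Since $s_j^2\le2b^2\sigma_h^2$, we obtain $s_j\varphi(\zeta_j)\le8b^2\rho_t$. Now (10) gives $\mathbb E_t\Gamma_j\le C(b^2\rho_t+\eta_t)$. Summing over $j$ completes the proof of (9).

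**Conclusion.** The left side of (7) equals
$$\mathbb E_t\max_j(V_j-V_h)_++\sum_{j\in\mathcal C_t}p_t(j)(\widehat V_h-\widehat V_j).$$
For a challenger, $\widehat V_h-\widehat V_j\le\beta\sigma_j$. The second term is thus at most $b\beta\,\Xi_t$, and (9) gives (7).

For (8), suppose that $a_t'=j\ne h$. Either $\sigma_j\le\beta(V_h-V_j)$, which is at most $\beta$ times the regret of $\pi$ in this round, or $\sigma_j\le\Gamma_j$. The remaining event $a_t'=h\ne a_t$ contributes at most
$$\sigma_h\sum_{j\in\mathcal C_t}b\varphi(z_j)\le\sum_{j\in\mathcal C_t}\sigma_j\varphi(z_j)\le\Xi_t,$$
by the gate. Together with (9), this proves (8). ∎

*Proof of Theorem 1.* Set $c_0=256C_0$, and let $\Xi=\sum_t\mathbb E\,\Xi_t$, which is finite. Lemmas 4 and 5 give
$$\Xi\le CK^3b^6R_T(\pi)+b^2\delta+\frac W{2C_0}.$$
Summing (8) gives $W\le\beta R_T(\pi)+C_0(\Xi+\delta)$. Substituting this and absorbing $\Xi/2$ into the left side yields
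$$\Xi\le CK^3b^6\,(R_T(\pi)+\delta).$$
By (7),
$$R_T(\mathrm{GGS})\le C_0b\beta(\Xi+\delta)\le CK^3\Lambda^{15/2}(R_T(\pi)+\delta).$$
Take the infimum over $\pi$. ∎

#### A.2.2 Proof of Theorem 2

An *uncertain* agent has known mean $0$ on arm 1 and an independent mean $\theta\sim\mathcal N(0,1)$ on arm 2. A *known* agent has zero pre-training errors. Let $g(z)=\mathbb E(\theta-z)_+$, so that $g(z)\le\varphi(z)$ for $z\ge0$.

Each part uses two systems with the same first phase. In the *short* system, the second phase contains only a known agent with means $(0,0)$. The *long* system is specified below.

Let $p$ be the probability that, under $\pi$, some uncertain agent pulls arm 2 in the first phase. It is the same in both systems. Nothing observed before the first such pull depends on the $\theta$'s, so the occurrence and time of that pull are independent of them.

**(a)** Choose $z$ with $ng(z)=z$, so that $z\sim\sqrt{2\log n}$. Let $z_0=\sqrt{2\log z}$. The first phase is one round, with one uncertain agent and a known agent with means $(z_0,0)$. In the long system, the uncertain agent stays for $n$ more rounds, and its companion is replaced by a known agent with means $(z,0)$.

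Suppose that $p\ge1/2$. On the short system, $R_T(\pi)\ge z_0/4$, while always playing arm 1 gives $R_T^\star\le g(z_0)\le1/z$. This proves the claim.

Suppose that $p<1/2$, and consider the long system on the event that the uncertain agent plays arm 1 in round 1. If it later pulls arm 2, its first pull costs at least $z/2$ in expectation. If it never does, it pays $ng(z)/2=z/2$. Thus $R_T(\pi)\ge z/4$. It suffices to show that $R_T^\star=O(z_0)$.

Pull arm 2 in round 1, at cost at most $z_0+1$, and let $X$ be the reward of the uncertain agent. If $X\le z/2$, play arm 1 thereafter. This costs
$$n\,\mathbb E[(\theta-z)_+\mathbf 1\{X\le z/2\}]\le ng(z)\bar\Phi(z/2)=o(1).$$

If $X>z/2$, which has probability at most $e^{-z^2/16}$, run UCB on the two aggregate values. For two arms with 1-subgaussian noise, gap $d=|\theta-z|$ and horizon $n$, its regret is at most $3d+\min\{nd,16\log(n)/d\}$ (Lattimore and Szepesvári, 2020, Theorem 7.1, combined with the trivial bound $nd$). Given $X$, the law of $\theta$ is $\mathcal N(X/2,1/2)$, whose density is bounded. The minimum therefore has conditional expectation $O(\log^2n)=O(z^4)$. Applying Cauchy–Schwarz to the term $3d$, this branch costs
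$$O\big(z^4e^{-z^2/16}+ze^{-z^2/32}\big)=o(1).$$
This proves (a).

For the other two parts, let $z=\sqrt{6\log n}$, so that $g(z)\le n^{-3}$. An uncertain agent that acts alone has expected regret $\varphi(0)$ in a round if it has never sampled arm 2. If it has $k$ samples and follows the sign of their mean, its expected regret is $\mathbb E[|\theta|\bar\Phi(\sqrt k|\theta|)]\le1/k$.

**(b)** The first phase has $k=\lceil\sqrt n\rceil$ rounds. It contains one uncertain agent and $n-1$ known agents whose means sum to $(z,0)$. In the long system, the uncertain agent then remains alone for one round.

If $p\ge1/2$, the short system has $R_T(\pi)\ge z/(2n)$ and $R_T^{\rm par}\le kg(z)\le n^{-2}$. Otherwise, the long system has $R_T(\pi)\ge\varphi(0)/2$. On that system, letting only the uncertain agent explore in the first phase gives
$$R_T^{\rm par}\le k\big(z/n+g(z)\big)+1/k=O(z/\sqrt n).$$

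**(c)** The first phase has $k=\lceil n^{1/4}\rceil$ rounds. It contains $n$ uncertain agents and a known agent with means $(z\sqrt n,0)$. In the long system, the uncertain agents then appear one at a time, for one round each.

If $p\ge1/2$, the short system has $R_T(\pi)\ge z\sqrt n/(2n+2)$ and $R_T^\star\le k\sqrt n\,g(z)\le n^{-2}$. Otherwise, the long system has $R_T(\pi)\ge n\varphi(0)/2$. On that system, playing arm 2 throughout the first phase gives
$$R_T^\star\le k\sqrt n\,(z+1)+n/k=O(zn^{3/4}).\qquad∎$$

#### A.2.3 Proof of Theorem 3

Index agents by their arrival round. The differences $\xi_m=\mu_m^1-\mu_m^2$ are i.i.d. $\mathcal N(\Delta,2)$, and the aggregate gap is
$$D_t=V_t(1)-V_t(2)=\sum_{m\in\mathcal M_t}\xi_m .$$

**Upper bound.** In this part, $\lesssim$ hides absolute constants and fixed powers of $\log T$. Let $\gamma=\sqrt{C_1\log T}$ for a large absolute constant $C_1$.

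We analyze the following coordinated policy. Let $\widehat D_t$ and $s_t^2\le2M_t$ be the posterior mean and variance of $D_t$. Call round $t$ *undecided* if $|\widehat D_t|\le\gamma s_t$. Alternate between the arms over the undecided rounds, and follow the sign of $\widehat D_t$ in all other rounds.

With probability at least $1-T^{-4}$, for all $t$,
$$|\widehat D_t-D_t|\le\gamma s_t,\qquad |D_t-\Delta M_t|\le\gamma\sqrt{2M_t}.$$
The complement contributes $O(1)$ regret by Cauchy–Schwarz, since $\mathbb E(\sum_t|D_t|)^2=O(T^4)$. On this event, only undecided rounds incur regret, and each incurs at most $|D_t|\le2\gamma s_t$. Every undecided round also satisfies $\Delta^2M_t\le18\gamma^2$. Call the rounds satisfying this last inequality *early*. They form an initial segment.

Let $k$ be a power of two with $4k<M_t$. Let $A_{i,k}(t)$ count the rounds in $[t-k,t)$ that are undecided or in which arm $i$ is optimal. On the event above, arm $i$ was pulled at least $(A_{i,k}(t)-1)/2$ times in that window. Grouping agents by whether their age is below $4$ or lies in $[4k,8k)$ gives
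$$s_t^2\le8+\sum_{i,k}\frac{8k}{1+A_{i,k}(t)} .$$

This sum has $O(\log T)$ terms. With $\gamma'=C\gamma\sqrt{\log T}$, every undecided round therefore either has $|D_t|\le\gamma'$ or satisfies
$$|D_t|\le x:=\gamma'\sqrt{k/n},\qquad A_{i,k}(t)<2n,\tag{11}$$
for some arm $i$ and some powers of two $k<M_t/4$ and $n\le2k$. The first alternative has expected cost $\lesssim M_t^{-1/2}$ in round $t$. There are $O(\log^2T)$ triples $(i,k,n)$. We fix one and charge $x$ to each early undecided round satisfying (11).

*Case $n<\sqrt k$.* Divide the early rounds with $M_t>4k$ into consecutive blocks of length $k$, the last possibly shorter. A block contains at most $2n$ charged rounds, because its earlier undecided rounds count towards $A_{i,k}$. Its total charge is at most $2nx\lesssim k^{3/4}$.

Let $t_0$ be the first round of the block. Since $\Delta\lesssim k^{-1/2}$, the gap moves by $\lesssim\sqrt k$ within the block, except with probability $T^{-4}$. Also $x\lesssim\sqrt k$. A charge thus requires $|D_{t_0}|\lesssim\sqrt k$ outside that exception, and so has probability $\lesssim\sqrt{k/M_{t_0}}$. The expected charge of the block is
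$$\lesssim k^{5/4}M_{t_0}^{-1/2}\le kM_{t_0}^{-1/4}\le\sum_{t_0-k\le t<t_0}M_t^{-1/4}.$$

*Case $n\ge\sqrt k$.* Fix an early round $t$ with $M_t>4k$. For $0\le u\le k$, let $S_u=\pm(D_{t-u}-D_t)$, with the plus sign for $i=2$ and the minus sign for $i=1$. If $|D_t|\le x$ and $S_u<-x$, then $i$ is optimal in round $t-u$. So (11) implies the event
$$F=\{S_u<-x\text{ for fewer than }2n\text{ indices }u\}.$$

Because $k<L$, the increments of $S$ are independent Gaussians. Their means are at most $\Delta$ in absolute value, and their variances lie in $\{2,4\}$. At least $M_t/2$ agents of $\mathcal M_t$ appear in none of these increments. Given $S$, the density of $D_t$ is therefore at most $M_t^{-1/2}$, and (11) has probability at most $2xM_t^{-1/2}\,\mathbb P(F)$.

Write $S_u-\mathbb ES_u=B(\nu_u)$, where $B$ is a standard Brownian motion and $\nu_u=\operatorname{Var}S_u$. Then $S_u\le B(\nu_u)+\Delta\nu_u$. On $F$, every $\nu\in[0,2k]$ lies in an interval $[\nu_u,\nu_u+8n]$ with $S_u\ge-x$. Except with probability $T^{-4}$, $B$ stays within $\gamma\sqrt{8n}$ of $B(\nu_u)$ on each such interval. Outside that exception, $F$ implies
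$$\min_{\nu\le2k}\{B(\nu)+\Delta\nu\}\ge-a,\qquad a=x+\gamma\sqrt{8n}\lesssim\sqrt n .$$
By the reflection formula for Brownian motion with drift, this event has probability
$$\Phi\Big(\frac{a+2k\Delta}{\sqrt{2k}}\Big)-e^{-2a\Delta}\,\Phi\Big(\frac{-a+2k\Delta}{\sqrt{2k}}\Big)\le a\big(k^{-1/2}+2\Delta\big)\lesssim\sqrt{n/k}.$$
The expected charge in round $t$ is thus
$$\lesssim x^2M_t^{-1/2}\sqrt{n/k}\lesssim\sqrt{k/n}\,M_t^{-1/2}\le M_t^{-1/4}.$$

Combining the two cases gives $R_T^\star\lesssim1+\sum_{t\text{ early}}\min\{t,L\}^{-1/4}$. This is $\lesssim\mathsf r$ in both cases of the theorem.

**Lower bound.** Fix any clairvoyant policy, possibly parallel. Let $\tau=\min\{L,\Delta^{-2}\}$ and $k=\lfloor\tau/3\rfloor$.

First suppose that $\tau$ is bounded by an absolute constant. In any round with $M_t$ bounded, the newcomer's $\xi_t$ is independent of the chosen arms and of the other agents' total. That total is bounded with probability at least $1/2$, so the round costs at least a constant in expectation. Apply this to round 1 in the first case of the theorem, and to every round in the second. We may now assume that $k$ is large.

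An *epoch* is an interval $(t_0,t_0+2k]\subseteq[1,T]$ with $t_0\in\{k,3k,5k,\dots\}$. In the first case of the theorem we use only the first epoch. In the second we use all epochs, of which there are at least $T/(5k)$. In every epoch used, $M_t\le5k$. It suffices to show that each has expected regret at least $ck^{3/4}/\sqrt{\log k}$.

Let $n=\lceil\sqrt k\rceil$ and $x=C_2\sqrt{n\log k}$ for a large absolute constant $C_2$. For large $k$ we have $2x<\sqrt k$. Let $E$ be the event that:

1. $D_t\ge\sqrt k$ throughout the first half of the epoch;
2. $D_{t_0+2k}\le0$;
3. $|D_t-D_s|\le x$ for all $s,t$ in the epoch with $|t-s|\le n$.

We claim that $\mathbb P(E)\ge c$. Split the relevant agents into four independent groups:

- $G_0$ contains the agents of $\mathcal M_{t_0}$ that are absent in round $t_0+2k$. There are at most $2k$ of them.
- $G_1$ contains the other agents of $\mathcal M_{t_0}$. Since $L\ge3k$, there are between $k$ and $5k$ of them.
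- $G_2$ and $G_3$ contain the $k$ arrivals in the first and second halves of the epoch, respectively. All of them stay until its end.

Recall that $\Delta\le k^{-1/2}$. By Kolmogorov's inequality, with probability at least $9/16$, all suffix sums of $\xi$ over $G_0$ and all prefix sums over $G_2$ are at most $6\sqrt k$ in absolute value. Independently, with probability bounded below, the sum over $G_1$ lies in $[13\sqrt k,14\sqrt k]$ and the sum over $G_3$ is at most $-20\sqrt k$. These events imply conditions 1 and 2. Condition 3 fails with probability $o(1)$ by a Gaussian union bound. This proves the claim.

Let $f(\mu)$ be the expected regret during the epoch when the means are $\mu$. Obtain $\mu'$ from $\mu$ by adding $3x/k$ to $\mu_m^2$ for every $m\in G_2$.

Fix $\mu\in E$. Let $t_1+1$ be the first round of the epoch with $D_t<x$, and let $J=(t_1-n,t_1]$. On $J$ we have $x\le D_t<2x$, so $J$ lies in the second half of the epoch. Under $\mu'$, the gap is therefore at most $-x$ throughout $J$.

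Let $Z\in[0,1]$ be the average, over the rounds of $J$, of the fraction of agents pulling arm 2. Then
$$f(\mu)+f(\mu')\ge nx\,\big(\mathbb E_\mu Z+1-\mathbb E_{\mu'}Z\big).$$
Under $\mu$, each pull of arm 2 in $(t_0,t_1]$ costs at least $x/(5k)$. Only pulls of arm 2 by $G_2$ distinguish the two instances. The relative entropy between the laws of the run through round $t_1$ is thus at most
$$\frac12\Big(\frac{3x}k\Big)^2\,\frac{5k}x\,f(\mu)=\frac{45x}{2k}f(\mu).$$
If $f(\mu)\le k/(45x)$, Pinsker's inequality gives $|\mathbb E_\mu Z-\mathbb E_{\mu'}Z|\le1/2$. Hence, for every $\mu\in E$,
$$f(\mu)+f(\mu')\ge f_0:=\min\Big\{\frac{nx}2,\frac k{45x}\Big\}\ge\frac{ck^{3/4}}{\sqrt{\log k}} .$$

Finally, $\mu\mapsto\mu'$ is a fixed translation of Euclidean length $3x/\sqrt k=o(1)$. It changes the Gaussian prior by $o(1)$ in total variation. Applying this to the bounded function $\min\{f,f_0\}$ gives
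$$2\,\mathbb E\min\{f(\mu),f_0\}\ge f_0\,\big(\mathbb P(E)-o(1)\big)\ge cf_0 .$$
Summing over the epochs used completes the proof. ∎
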